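\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\Z}{\mathcal Z}

\title{Singular Times in MR GENIUS for Survival Outcomes:\\ Identification and Minimax Risk with a Binary Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MR GENIUS uses heteroscedasticity of an exposure to estimate its causal effect with an instrument that may violate the exclusion restriction. For survival outcomes, it estimates the cumulative effect $B(y)$ in an additive hazards model by a recursion that inverts a matrix at each event time. We study this model with one binary instrument and a bounded exposure. Selection on the confounder can make the population matrix singular during follow-up, although the exposure is heteroscedastic at baseline. With a binary exposure, no drop-out and one simple singular time, the recursion then follows a wrong curve with asymptotic probability at least one half. An example shows that $B$ need not even be identified. It is identified if the singular times are simple and interior and $B$ has H\"older smoothness $s>1$. In that case, under boundedness, continuity and overlap conditions, we determine how well it can be estimated. The local minimax squared error at a small distance $d$ from a singular time has order $\min\{(nd)^{-1},n^{-2s/(2s+1)}\}$. The local minimax integrated squared error is asymptotic to $2V\log n/\{(2s+1)n\}$, with an explicit constant $V$. For known $s$, both bounds are attained by integrating the estimating equation outward from the singular times. The same bounds hold for a valid binary instrument whose relevance changes sign during follow-up.
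\end{abstract}

\noindent\emph{Key words:} additive hazards, G-estimation, instrumental variable, minimax lower bound, singular information.

\section{Introduction}

Mendelian randomization (MR) treats a genetic variant as an instrumental variable (IV) for an exposure whose association with an outcome may be confounded. The classical analysis asks three things of the variant:
\begin{description}
\item[(a)] that it shifts the exposure;
\item[(b)] that it is independent of the hidden confounders;
\item[(c)] that it acts on the outcome through the exposure alone.
\end{description}
Pleiotropy makes (c) doubtful. Building on \citet{lewbel}, \citet{tsw} replace it by additivity restrictions and the requirement that the variance of the exposure depend on the variant. They call the method MR GENIUS. One of their extensions of Lewbel's estimator is to censored failure times. There the cumulative effect is built up forward in time, and a $2\times2$ matrix is inverted at each event. They regard its invertibility as close to necessary for identification.

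This matrix does not measure heteroscedasticity in the original cohort. It measures heteroscedasticity among the people who would have survived without exposure, a group that changes as frail subjects die. Its determinant can therefore cross zero, and such a crossing persists under small changes to the model. We call a zero of the determinant a \emph{singular time}, and ask what any method can achieve at and after one.

Three lines of earlier work bear on the question. The first develops IV methods for additive hazards \citep{tt15,mart,ying}. The closest theory is that of \citet{mart}, to which \citet{tsw} refer for large sample properties. It gives root-$n$ inference when the denominator of the recursion stays away from zero. The second concerns invalid instruments and is reviewed by \citet{kang}. In particular, \citet{ye} allow many instruments with weak effects on the variance, for an uncensored outcome, and \citet{bu} use interactions between instruments in an accelerated failure time model. The third concerns degenerate estimating equations. \citet{burgess} document multiple roots in IV models for binary outcomes. For a finite dimensional parameter, \citet{sargan} and \citet{rot} obtain rates such as $n^{-1/4}$ when a Jacobian or an information matrix is singular, and \citet{lee} use a singularity of known form as an additional moment restriction. \citet{gai} derives rates for regression at a zero of the design density. We know of no earlier treatment of a causal effect curve that passes through an unknown singular time.

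Our results are for one binary IV and a bounded exposure. Section~\ref{s:not} gives the model. Section~\ref{s:main} first shows that a continuous hazard difference is identified across finitely many simple singular times after baseline, so invertibility throughout follow-up is not necessary. Neither continuity nor the condition on the zeros can just be dropped. For a binary exposure without drop-out, we show that one simple singular time makes the recursive estimator inconsistent.

The main results are Lemmas~\ref{l:up} and~\ref{l:low}. Suppose that the cumulative effect has known smoothness $s>1$, that the singular times are simple and interior, and that the boundedness, continuity and overlap conditions of Assumption~5 hold. Then the best possible error at a singular time has order $n^{-s/(2s+1)}$, as for a density, and the root-$n$ rate is recovered on both sides. The optimal integrated squared error has order $\log n/n$, and we find its exact constant. The lower bounds hold near every such model, whatever the type of the exposure. Section~\ref{s:gen} treats valid instruments and a log-linear model for binary outcomes. Section~\ref{s:dis} discusses limitations.

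\section{Notation and definitions}\label{s:not}

Let $G\in\{0,1\}$ be the candidate IV, with $0<\Pr(G=1)<1$. Let $A\in[0,1]$ be the exposure, $U$ an unmeasured confounder, $Y$ a failure time and $C$ a censoring time. Follow-up ends at time $1$. For $n$ independent subjects we observe $A$, $G$, and the processes $R(y)=I(Y\wedge C\ge y)$ and $N(y)=I(Y\le y\wedge C)$ on $[0,1]$. The model of \citet[Section 4.6]{tsw} is as follows.
\begin{description}
\item[Assumption 1.] $G$ is independent of $U$.
\item[Assumption 2.] $E(A\mid G,U)=\Delta G+\alpha(U)$ for a constant $\Delta$.
\item[Assumption 3.] $C$ is independent of $(Y,A,G,U)$, and $Y$ has hazard
\[
\lambda(y\mid A,G,U)=\beta_a(y)A+\beta_g(y)G+\beta_u(y,U).
\]
\end{description}
Throughout, the three coefficient functions are bounded and $\Pr(C\ge1)>0$. The function $\beta_g$ is the direct effect of the IV. Our target is $B(y)=\int_0^y\beta_a$. Put $B_g(y)=\int_0^y\beta_g$ and $S(y,U)=\exp\{-\int_0^y\beta_u(x,U)dx\}$. Write $\lambda(y\mid A,G)$ for the hazard given the observed covariates.

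Let $E_y(\cdot)=E\{S(y,U)\,\cdot\,\}/E\{S(y,U)\}$, with variance $\var_y$ and covariance $\cov_y$. The weight depends on $U$ alone, so Assumptions 1 and 2 also hold under $E_y$. Define
\[
v(y)=\var_y(A\mid G=1)-\var_y(A\mid G=0).
\]
The usual heteroscedasticity condition is $v(0)\ne0$.

With $H=\{G-E(G)\}\,(1,\;A-E(A\mid G))^T$, the matrix of the recursive estimator has population version
\[
M(y)=E\big[(A,G)^TH^TR(y)e^{B(y)A+B_g(y)G}\big].
\]
The recursion starts at zero. At an event time it adds the row vector $\mathbb P_n[\widehat H^Te^{\widehat BA+\widehat B_gG}dN]\widehat M^{-1}$ to $(\widehat B,\widehat B_g)$. Here $\mathbb P_n$ is the sample average, $\widehat H$ and $\widehat M$ are sample versions, and the exponents use the values just before the event. We write $\widehat B^{\rm rec}$ for the resulting estimator of $B$.

Appendix~\ref{a:id} shows that $\det M(y)$ is a negative multiple of $v(y)$. The set of singular times is therefore $\Z=\{y:v(y)=0\}$. Let $d(y)$ be the distance from $y$ to $\Z$, with $d\equiv1$ if $\Z$ is empty. A singular time $z$ is \emph{simple} if $v'(z)$ exists and is nonzero.

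It is convenient to eliminate $B_g$. Define the observable quantities
\begin{gather*}
Q_{jg}(y,b)=E\{A^je^{bA}R(y)I(G=g)\},\qquad
\Lambda(y,b)=\frac{Q_{11}}{Q_{01}}-\frac{Q_{10}}{Q_{00}},\\
\xi(y,b)=\frac{(2G-1)e^{bA}}{Q_{0G}}\Big(A-\frac{Q_{1G}}{Q_{0G}}\Big).
\end{gather*}
Within a level of $G$, weighting by $e^{B(y)A}R(y)$ gives $A$ its law under $E_y$. Hence
\begin{equation}\label{eq:mom}
\Lambda\{y,B(y)\}=\Lambda(0,0)=\Delta,\qquad \partial_b\Lambda\{y,B(y)\}=v(y).
\end{equation}
The derivative $\partial_b^2\Lambda$ is a difference of third central moments of laws on $[0,1]$, so it is at most $1$ in absolute value. For every real $\eta$, therefore,
\begin{equation}\label{eq:tay}
|\Lambda\{y,B(y)+\eta\}-\Lambda(0,0)-v(y)\eta|\le\eta^2,\qquad
|\partial_b\Lambda\{y,B(y)+\eta\}-v(y)|\le|\eta|.
\end{equation}

\section{Identification and estimation across singular times}\label{s:main}

The first lemma shows that a singular time need not end identification.

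\begin{lemma}\label{l:id}
Suppose that Assumptions 1--3 hold, $\beta_a$ is continuous, $v(0)\neq0$, $\Z$ is finite, and $|v|\ge c\,d$ for some $c>0$. Then $B$ is the only continuously differentiable function $f$ with $f(0)=0$ for which $\Lambda\{y,f(y)\}$ is constant. Thus $B$ is identified among models with continuous $\beta_a$.
\end{lemma}

All proofs are in the appendix.

\subsection{Binary exposure}

Let $A$ be binary, with $\pi_g=\Pr(A=1\mid G=g)\in(0,1)$ and $\Delta=\pi_1-\pi_0\ne0$. Put $q_g(y)=E_y(A\mid G=g)$. Then $v=\Delta(1-q_0-q_1)$. A singular time occurs when the average of the two weighted prevalences reaches one half. This can happen when a majority is exposed at baseline and frail subjects are exposed more often. Define
\[
B^\dagger(y)=B(y)-\logit q_0(y)-\logit q_1(y).
\]

\begin{lemma}\label{l:twin}
(i) In this setting, under Assumptions 1--3, the solutions of $\Lambda(y,b)=\Delta$ are exactly $B(y)$ and $B^\dagger(y)$. They coincide if and only if $y\in\Z$.

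(ii) There are two such models with the same observed law, both with $\Z=\{1/2\}$, such that $B\equiv0$ in the first and $B(1)>0.4$ in the second. They can be chosen so that $|v|\ge c\,d$ in both. Alternatively, they can be chosen so that all coefficient functions in both are infinitely differentiable.
\end{lemma}

The first model has a binary confounder, with
\begin{equation}\label{eq:ex}
\begin{gathered}
\Pr(U=1)=\expit(1/2),\qquad \Pr(A=1\mid G,U)=0.2+0.2G+0.4U,\\
\lambda(y\mid A,G,U)=1+U.
\end{gathered}
\end{equation}
In the second model, the effect of $U$ reverses at time $1/2$, while $\beta_a$ jumps from $0$ to $5/6$. Continuity of $\beta_a$ excludes this explanation of the data. The recursion, however, makes no use of continuity.

\begin{lemma}\label{l:rec}
In this setting, suppose that Assumptions 1--3 hold, the hazard is bounded away from zero, and nobody is censored before time $1$. Suppose that $\Z=\{z\}\subset(0,1)$, that $v$ changes sign at $z$, and that $|v|\ge c\,d$ for some $c>0$. Let $B^*$ equal $B$ on $[0,z]$ and $B^\dagger$ on $(z,1]$. For every $\epsilon>0$,
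\[
\liminf_{n\to\infty}\Pr\Big(\widehat M\text{ is invertible at every event time and }\sup_y|\widehat B^{\rm rec}(y)-B^*(y)|\le\epsilon\Big)\ge\frac12 .
\]
\end{lemma}

In model \eqref{eq:ex} the exposure has no effect. Yet, asymptotically, at least half of all samples produce an estimate of $B(1)$ close to $0.41$, with every required inverse well defined.

\subsection{An anchored estimator}\label{s:est}

We return to a general exposure. For $s>1$ and $m=\lceil s\rceil$, let
\[
\|f\|_s=\max_{j<m}\sup_y|f^{(j)}(y)|+\sup_{x\ne y}\frac{|f^{(m-1)}(x)-f^{(m-1)}(y)|}{|x-y|^{s-m+1}}.
\]
\begin{description}
\item[Assumption 4.] For known constants $s>1$ and $L\ge2$:
\item[(4a)] $|\beta_g|$, $|\beta_u|$ and the hazard of $C$ are at most $L$ on $[0,1]$, and $\Pr(G=g)\ge1/L$ for $g=0,1$.
\item[(4b)] $\|B\|_s\le L$.
\item[(4c)] $\Z\subset[1/L,1-1/L]$, distinct points of $\Z$ are at least $1/L$ apart, and $|v|\ge d/L$.
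\end{description}
No smoothness is required of $\beta_g$ or $\beta_u$. The singular times are unknown, and there may be none.

The idea of the estimator is as follows. The sample version of \eqref{eq:mom} has noise of order $n^{-1/2}$, which must be divided by $v(y)$. At a singular time $z$, however, the equation is insensitive to $b$ to first order. We may therefore restart it at $z$ with only a rough estimate of $B(z)$. The noise that remains is the noise accrued between $z$ and $y$, of order $\{|y-z|/n\}^{1/2}$.

Split the sample into two equal halves, discarding one subject if $n$ is odd. Let $\widetilde Q$, $\widetilde\Lambda$ and $\widetilde\xi$ be computed from the first half, and let $\mathbb P_n^{(2)}$ average over the second. Put
\[
h=n^{-1/(2s+1)},\qquad \zeta=n^{-1/3}\log n .
\]
\begin{enumerate}
\item Among functions with $f(0)=0$ and $\|f\|_s\le L$, choose $\widetilde B$ measurably to minimize, to within $1/n$,
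\[
T(f)=\sup_{x,y}\frac{|\widetilde\Lambda\{x,f(x)\}-\widetilde\Lambda\{y,f(y)\}|}{(|x-y|+n^{-1/3})^{1/2}}.
\]
\item Put $\widetilde v(y)=\partial_b\widetilde\Lambda\{y,\widetilde B(y)\}$ and $\widetilde\Z=\{j/n\in[0,1]:|\widetilde v(j/n)|\le\zeta\}$. Let $\widetilde z(y)$ be a nearest point of $\widetilde\Z$ to $y$, or $0$ if that set is empty.
\item With the integral oriented from $\widetilde z(y)$ to $y$, compute
\[
\check B(y)=\widetilde B(y)+\frac{J(y)}{\widetilde v(y)},\qquad
J(y)=\mathbb P_n^{(2)}\int_{\widetilde z(y)}^y\widetilde\xi\{x,\widetilde B(x)\}\{dN(x)-R(x)A\,d\widetilde B(x)\}.
\]
\item If $y$ is within $h$ of $\widetilde\Z$, use the extrapolation $\sum_{j=1}^m(-1)^{j+1}\binom mj\check B(y-3jh)$. Otherwise use $\check B(y)$.
\item Exchange the halves, average the two results, and truncate to $[-L,L]$. Call the result $\widehat B(y)$, and set it to zero if a required quantity is undefined.
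\end{enumerate}
Step 1 is a multiscale fit in the spirit of \citet{ds}. The split-sample one-step correction is the device of \citet{schick}.

\begin{lemma}\label{l:up}
There is a constant $K=K(s,L)$ such that, under Assumptions 1--4, for all $y\in[0,1]$ and $n\ge K$,
\[
E\{\widehat B(y)-B(y)\}^2\le\frac{K}{n\{d(y)+h\}}.
\]
\end{lemma}

\subsection{Minimax lower bounds}

We now show that this bound cannot be improved near a singular time, even in an arbitrarily small neighborhood of a given model. Let $P_0$ satisfy Assumptions 1--3 and the following.
\begin{description}
\item[Assumption 5.]
\item[(5a)] $\|B\|_s<\infty$ for a given $s>1$, $\beta_g$ is continuous, and $\beta_u(y,u)$ is continuous in $y$ uniformly in $u$. The hazard of $Y$ is bounded away from zero, and $C$ has a bounded hazard on $[0,1]$.
\item[(5b)] There is at least one singular time. All singular times are simple and lie in $(0,1)$.
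\item[(5c)] For some $c>0$ and some nondegenerate law $\chi$ on $[0,1]$, $\Pr(A\in\cdot\mid G=1,U=u)\ge c\chi(\cdot)$ for all $u$.
\end{description}
For binary $A$, the overlap condition (5c) says that $\Pr(A=1\mid G=1,U)$ is bounded away from $0$ and $1$. Model \eqref{eq:ex}, without drop-out, satisfies Assumption 5 for every $s$.

Let $\mathcal N_\delta$ be the set of models satisfying Assumptions 1--3 that differ from $P_0$ only as follows. The confounder may have further components, but the law of $(A,G,U,C)$ is unchanged. The functions $\beta_g$ and $\beta_u$ change by at most $\delta$ uniformly, and $B$ changes by at most $\delta$ in $\|\cdot\|_s$. For small $\delta$, all these models satisfy Assumption 4 with a common $L$. Write $d_0$ for the function $d$ of $P_0$. Define
\[
\sigma^2(y)=E\big[\xi\{y,B(y)\}^2R(y)\lambda(y\mid A,G)\big],\qquad
V=\sum_{z\in\Z}\frac{\sigma^2(z)}{v'(z)^2},
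\]
where $V$ is evaluated at $P_0$.

\begin{lemma}\label{l:low}
Suppose that $P_0$ satisfies Assumptions 1--3 and 5.

(i) For each small $\delta>0$ there is $c>0$ such that the following holds for all large $n$. For every $y$ with $d_0(y)\le c$ and every estimator $\overline B(y)$, some model in $\mathcal N_\delta$ has $|d(y)-d_0(y)|\le\{d_0(y)+h\}/2$ and
\[
E\{\overline B(y)-B(y)\}^2\ge\frac{c}{n\{d_0(y)+h\}}.
\]

(ii) Let $\mathcal R_n(\delta)=\inf_{\overline B}\sup_{\mathcal N_\delta}E\int_0^1(\overline B-B)^2$. Then
\[
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\frac{n\,\mathcal R_n(\delta)}{\log n}
=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{n\,\mathcal R_n(\delta)}{\log n}
=\frac{2V}{2s+1}.
\]
The estimator of Section~\ref{s:est}, with any sufficiently large $L$, attains this limit.
\end{lemma}

At a singular time, (i) gives the squared error $n^{-2s/(2s+1)}$. No finite smoothness restores the root-$n$ rate there. The proof constructs a component of the confounder whose mean among survivors at time $z$, given $(A,G)$, is exactly $A-\Delta G$. A brief effect of the exposure near $z$ is then almost cancelled by effects of this component and of the IV.

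\section{Generalizations}\label{s:gen}

\subsection{Valid instruments}

With a valid IV, as in \citet{mart}, the exposure model is unrestricted and $\beta_g=0$. The denominator of the recursion is then proportional to the effect of the IV on the mean exposure under $E_y$. It can cross zero if that effect has different signs at different values of $U$.

\begin{lemma}\label{l:valid}
Replace Assumption 2 by $\beta_g=0$, also in the definition of $\mathcal N_\delta$, and redefine
\[
v(y)=E_y(A\mid G=1)-E_y(A\mid G=0),\quad \Lambda=\log\frac{Q_{01}}{Q_{00}},\quad \xi=\frac{(2G-1)e^{bA}}{Q_{0G}}.
\]
Then Lemmas~\ref{l:id}, \ref{l:up} and~\ref{l:low} hold with their other assumptions unchanged.
\end{lemma}

\subsection{Multiplicative causal effects}

With survival data, the known value $B(0)=0$ selects a root in Lemma~\ref{l:twin}. A single binary outcome offers no such starting point.

\begin{lemma}\label{l:mult}
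Let $A$, $G$ and $Y$ be binary, and let Assumptions 1 and 2 hold with $0<\pi_0<\pi_1<1$. Suppose that
\[
\Pr(Y=1\mid A,G,U)=\kappa\, e^{\beta_aA+\beta_gG}\nu(U),
\]
with $\nu$ positive and bounded. Put $q_g=E\{A\nu(U)\mid G=g\}/E\{\nu(U)\}$. For all sufficiently small $\kappa>0$, the log risk ratios compatible with the observed law, within this model, are exactly $\beta_a$ and $\beta_a+\logit q_0+\logit q_1$.
\end{lemma}

Unless $q_0+q_1=1$, the effect on a sufficiently rare outcome is thus not identified, however strong the heteroscedasticity. This limits the variant without multiplicative $G$--$U$ interaction sketched in Section 4.7 of \citet{tsw}. It does not affect their Lemma 4.1, where the effects of $G$ and $U$ add.

\section{Discussion}\label{s:dis}

Heteroscedasticity at baseline is not enough to justify the GENIUS recursion over the whole of follow-up. Nor is invertibility of the sample matrices. Under Assumption 5, however, the unavoidable cost of singular times is a factor $\log n$ in integrated risk, and smoothness enters that risk only through the constant.

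Several restrictions should be kept in mind. The lower bounds use a binary IV. With more levels, or several variants, another contrast may remain informative when one becomes singular. The estimator requires $s$ and $L$, and we have not studied its computation or its finite sample behavior. The constant $V$ is large when $v$ crosses zero slowly, so large samples may be needed. Finally, Lemma~\ref{l:rec} bounds the probability of following the wrong curve from below, and does not determine its limit.

\appendix
\section{Proofs of Lemmas}

The letters $K$ and $c$ denote positive constants that may change from line to line.

\subsection{Proof of Lemma \ref{l:id}}\label{a:id}

We first verify the claim about $M$. Put $p=\Pr(G=1)$ and $\bar\alpha=E_y\{\alpha(U)\}-E\{\alpha(U)\}$. Since
$E\{R(y)e^{BA+B_gG}\mid A,G,U\}=\Pr(C\ge y)S(y,U)$, Assumptions 1 and 2 give
\begin{equation}\label{eq:M}
M(y)=p(1-p)\Pr(C\ge y)E\{S(y,U)\}\begin{pmatrix}\Delta&v+\bar\alpha\Delta\\1&\bar\alpha\end{pmatrix}.
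\end{equation}
The last matrix has determinant $-v$.

Now let $f$ be as in the lemma and put $\eta=f-B$. By \eqref{eq:tay}, at each $y$,
\begin{equation}\label{eq:alt}
\eta(y)=0\quad\text{or}\quad|\eta(y)|\ge c\,d(y).
\end{equation}
On a component of $[0,1]\setminus\Z$ these alternatives define disjoint relatively closed sets, so only one occurs. On the first component $\eta$ vanishes, because $\eta(0)=0$. If $\eta$ vanishes on the component ending at $z$, then $\eta(z)=\eta'(z)=0$. Thus $\eta(y)=o(|y-z|)$, which excludes the second alternative on the next component. Induction gives $\eta\equiv0$. \qed

\subsection{Proof of Lemma \ref{l:twin}}\label{a:twin}

(i) We have $\Lambda(y,B+\eta)=\expit(\logit q_1+\eta)-\expit(\logit q_0+\eta)$. Equating this to $\Delta\ne0$ gives a quadratic equation in $e^\eta$. It is solved by $\eta=0$, and by $\eta=-\logit q_0-\logit q_1$, which sends $(q_0,q_1)$ to $(1-q_1,1-q_0)$. These solutions agree exactly when $q_0+q_1=1$. In that case $v=0$ and the root is double.

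(ii) In any model, with $\bar S=E\{S(y,U)\}$,
\begin{equation}\label{eq:cell}
\Pr(A=a,Y>y\mid G=g)=e^{-Ba-B_gg}\,\bar S\,q_g^a(1-q_g)^{1-a}.
\end{equation}
Put $V_g=q_g(1-q_g)$. Substitution in each of the four cells shows that the right side is unchanged by
\begin{equation}\label{eq:mirror}
q_g\mapsto1-q_{1-g},\quad B\mapsto B^\dagger,\quad B_g\mapsto B_g+\log(V_0/V_1),\quad \bar S\mapsto\bar S(1-q_0)/q_1.
\end{equation}

In model \eqref{eq:ex}, $w=E_y(U)=\expit(1/2-y)$, $q_g=0.2+0.2g+0.4w$ and $v=0.08(1-2w)$. Keep the law of $(A,G,U)$, and keep the hazard up to time $1/2$. For $y\ge1/2$, take $B$ and $B_g$ from \eqref{eq:mirror}, and define $S^\dagger$ by
\[
S^\dagger(y,u)\Pr(U=u)=\frac{1-q_0}{q_1}S(y,1-u)\Pr(U=1-u).
\]
All three functions join continuously at $1/2$. This replaces $w$ by $1-w$ and realizes \eqref{eq:mirror}, so the observed law is unchanged. With $\gamma=0.4w(1-w)\le0.1$, the new hazard is
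\[
2-U+\gamma\Big\{A\Big(\frac1{V_0}+\frac1{V_1}\Big)-G\Big(\frac{1-2q_0}{V_0}-\frac{1-2q_1}{V_1}\Big)-\frac1{1-q_0}-\frac1{q_1}\Big\}.
\]
On $[1/2,1]$ we have $q_0\in[0.35,0.4]$ and $q_1\in[0.55,0.6]$, so this exceeds $0.4$. The new model has $-|v|$ in place of $v$, and $B^\dagger(1)=0.4098\ldots$.

For the smooth version, let $\tau$ be a smooth increasing bijection of $[0,1]$ that fixes $1/2$ and has all derivatives zero there. In both models replace each coefficient function $\beta(y)$ by $\beta\{\tau(y)\}\tau'(y)$. \qed

\subsection{Proof of Lemma \ref{l:rec}}

\emph{A favorable event.} Put $r=(q_0+q_1-1)/2$, so that $v=-2\Delta r$. Let $\Omega(y)$ be the odds ratio of $A$ and $G$ among survivors. Weighting by $e^{b_1A+b_2G}$ does not change an odds ratio. Hence $\Omega=q_1(1-q_0)/\{q_0(1-q_1)\}$, which rearranges to
\begin{equation}\label{eq:disc}
r^2=\frac{(1-\Delta)^2}4-\frac\Delta{\Omega-1}.
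\end{equation}
Let $\widehat D(y)$ be the right side evaluated at $\widehat\Delta=\widehat\pi_1-\widehat\pi_0$ and the sample odds ratio among subjects with $Y>y$. By Donsker's theorem and the delta method, $\sqrt n(\widehat D-r^2)$ converges weakly to a continuous centered Gaussian process $Z$. The variable $Z(z)$ is nondegenerate. Indeed, given the baseline data, the four survivor counts are independent nondegenerate binomials, and \eqref{eq:disc} has a nonzero derivative in $\Omega$.

Fix $\gamma>0$. Since $r$ vanishes only at $z$, the event
\begin{equation}\label{eq:fav}
\widehat D(y)\ge r(y)^2/2+\gamma n^{-1/2}\quad\text{for all }y
\end{equation}
has probability tending to $\Pr\{Z(z)\ge\gamma\}$. With probability tending to one, the proportions surviving in the four cells are uniformly within $n^{-1/3}$ of their means, and
\begin{equation}\label{eq:sum}
n^{-2}\sum_{i:Y_i\le1}\{r(Y_i)^2+n^{-1/2}\}^{-1}\le n^{-2/3}.
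\end{equation}
The latter follows from Markov's inequality, because $|r(y)|\ge c|y-z|$ makes the mean of the left side $O(n^{-3/4})$. We work on the intersection of these events.

\emph{The recursion on this event.} Let $\widehat b(y)=(\widehat b_1,\widehat b_2)$ be the current iterate, and put $\Psi(y)=\mathbb P_n\{\widehat He^{\widehat b_1A+\widehat b_2G}I(Y>y)\}$. In the subsample $G=g$, let $W_g$ be the mean of the weights $e^{\widehat b_1A+\widehat b_2G}I(Y>y)$, and let $\widehat q_g$ be the weighted mean of $A$. Put $\widehat r=(\widehat q_0+\widehat q_1-1)/2$ and $\widehat p=\mathbb P_nG$. Then
\[
\Psi=\widehat p(1-\widehat p)\big(W_1-W_0,\;W_1(\widehat q_1-\widehat\pi_1)-W_0(\widehat q_0-\widehat\pi_0)\big)^T,\qquad\Psi(0)=0.
\]
We show by induction over event times that, for a suitable constant $K_0$ and all large $n$,
\begin{equation}\label{eq:ind}
|\widehat b|\le K_0,\qquad|\Psi|\le n^{-5/8},\qquad\widehat r\text{ has the sign of }r(0).
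\end{equation}
This holds at time zero.

Whenever $|\widehat b|\le K_0+1$ and $|\Psi|\le n^{-5/8}$, we have $\widehat q_1-\widehat q_0=\widehat\Delta+O(n^{-5/8})$. Applying \eqref{eq:disc} to $(\widehat q_0,\widehat q_1)$ and using \eqref{eq:fav} gives
\begin{equation}\label{eq:rhat}
\widehat r^{\,2}=\widehat D+O(n^{-5/8})\ge c(r^2+n^{-1/2}).
\end{equation}
The calculation in \eqref{eq:M} holds for the sample up to $O(|\Psi|)$. Just before an event time $Y_i$, it therefore gives $|\det\widehat M|\ge c\{r(Y_i)^2+n^{-1/2}\}^{1/2}$. So the next step is defined, and its size is
\[
a_i\le Kn^{-1}\{r(Y_i)^2+n^{-1/2}\}^{-1/2}=O(n^{-3/4}).
\]
By construction, the step cancels to first order the loss of subject $i$ from $\Psi$. Thus $\Psi$ changes by $O(a_i^2+a_i/n)$. Summing and using \eqref{eq:sum} gives $|\Psi|\le Kn^{-2/3}\le n^{-5/8}$ after the step. Also, $\widehat r$ changes by $O(n^{-3/4})$, which cannot reverse its sign by \eqref{eq:rhat}.

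It follows that $\widehat r=\operatorname{sign}\{r(0)\}|r|+o(1)$ uniformly. So $\widehat q_g$ is within $o(1)$ of $q_g$ before $z$, and of $1-q_{1-g}$ after $z$. Now $\widehat b_1$ equals $\logit\widehat q_0$ minus the logit of the unweighted prevalence among survivors with $G=0$. Hence $\widehat b_1=B^*+o(1)$. The relation $W_1=W_0+o(1)$ then puts $\widehat b_2$ within $o(1)$ of $B_g$ or of its image in \eqref{eq:mirror}. These limits are bounded and do not depend on $K_0$, so a large $K_0$ closes the induction \eqref{eq:ind}. Finally, let $\gamma\downarrow0$. \qed

\subsection{Proof of Lemma \ref{l:up}}\label{a:up}

All bounds below are uniform under Assumption 4. Put $\epsilon=(\log n/n)^{1/2}$, $\rho=\epsilon^{2/3}$ and $\eta=\widetilde B-B$. Because $s>1$,
\begin{equation}\label{eq:rates}
\rho=o(\zeta),\qquad\zeta=o(h),\qquad\zeta\rho=o\{(h/n)^{1/2}\}.
\end{equation}

\emph{Step 1: concentration.} Let $j\le2$ and $|b|\le L$. The difference between the summands of $\widetilde Q_{jg}$ at $(y,b)$ and $(y',b')$ is bounded, and its second moment is at most $K(|y-y'|+|b-b'|)$. Apply Bernstein's inequality to all points and all pairs in a grid of mesh at most $1/n$. Both $\widetilde Q$ and $Q$ are monotone in each argument and $Q$ is Lipschitz, so the bounds extend off the grid. We obtain an event $\mathcal E$, of probability at least $1-Kn^{-2}$, on which $|\widetilde Q-Q|\le K\epsilon$ and the increments of $\widetilde Q-Q$ are at most
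\[
K\epsilon(|y-y'|+|b-b'|+n^{-1/3})^{1/2}.
\]
The denominators $Q_{0g}$ are bounded below. Hence $\widetilde\Lambda-\Lambda$ is a linear combination of the $\widetilde Q_{jg}-Q_{jg}$ with bounded Lipschitz coefficients, plus $O(\epsilon^2)$. It satisfies the same bounds.

We work on $\mathcal E$. By \eqref{eq:mom}, $T(B)\le K\epsilon$, so $T(\widetilde B)\le K\epsilon$. The function $\Phi(y)=\Lambda\{y,\widetilde B(y)\}-\Lambda(0,0)$ therefore satisfies
\begin{equation}\label{eq:Phi}
\Phi(0)=0,\qquad|\Phi(x)-\Phi(y)|\le K\epsilon(|x-y|\vee\rho)^{1/2},\qquad|\Phi-v\eta|\le\eta^2.
\end{equation}

\emph{Step 2: the pilot follows the right root.} We claim that $\sup(|\eta|+|\eta'|)\to0$ uniformly. Otherwise there is a sequence of models and samples along which this supremum stays away from zero. Since $\|\eta\|_s\le2L$, a subsequence of $\eta$ converges in $C^1$ to a nonzero limit. By (4c), we may also assume that $d$ converges uniformly to the corresponding function of a finite subset of $(0,1)$. From \eqref{eq:Phi}, $|\eta|(d/L-|\eta|)\le K\epsilon$. The limits thus satisfy \eqref{eq:alt} and $\eta(0)=0$. The argument of Appendix~\ref{a:id} makes the limit zero, a contradiction.

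\emph{Step 3: the pilot has error $O(\rho)$.} If $\Z$ is empty, Step 2 gives $|\eta|\le2L|\Phi|\le K\epsilon$. Otherwise fix $z\in\Z$. Put $\eta_0=|\eta(z)|$ and $t_0=\max(8L\eta_0,\rho)$. For large $n$, we have $t_0<1/(2L)$ and $\sup|\eta'|\le1/(16L)$.

Let $t=|y-z|=d(y)\ge t_0$. Then $|\eta(y)|\le t/(2L)$, so \eqref{eq:Phi} gives
\[
\frac{t|\eta(y)|}{2L}\le|\Phi(y)|\le\eta_0^2+K\epsilon\sqrt t,\qquad\text{whence}\qquad|\eta(y)|\le\frac{\eta_0}4+K\rho.
\]
At $t=t_0$ we also have $|\eta(y)|\ge\eta_0-t_0/(16L)\ge\eta_0/2-\rho$. Thus $\eta_0\le K\rho$, and $|\eta(y)|\le K\rho$ for $t\ge t_0$. For $t<t_0$, $|\eta(y)|\le\eta_0+t_0\le K\rho$.

By \eqref{eq:tay}, $|\widetilde v-v|\le K\rho$. The function $v$ is Lipschitz and $\rho=o(\zeta)$. So each point of $\Z$ is within $1/n$ of $\widetilde\Z$, each point of $\widetilde\Z$ is within $2L\zeta$ of $\Z$, and $|\Phi\{\widetilde z(y)\}|\le K\zeta\rho$. If $\Z$ is empty, so is $\widetilde\Z$.

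\emph{Step 4: the correction.} For continuously differentiable $f$ and almost every $x$,
\begin{equation}\label{eq:der}
\frac d{dx}\Lambda\{x,f(x)\}=-E\big[\xi\{x,f(x)\}R(x)\{\lambda(x\mid A,G)-Af'(x)\}\big].
\end{equation}
This follows by differentiating the two ratios. The censoring hazard drops out because $E(\xi R)=0$.

Let $t=d(y)\ge h/2$. Then $|y-\widetilde z(y)|\le2t$ and $|\widetilde v(y)|\ge t/(2L)$. By \eqref{eq:der}, the mean of $J(y)$ given the first half is $\Phi\{\widetilde z(y)\}-\Phi(y)+O(\omega_y)$, where
\[
\omega_y=\int_{[0,1]\cap[y-2t,y+2t]}\max_{j\le1,\,g}\ \sup_{|b|\le L}|\widetilde Q_{jg}-Q_{jg}|(x,b)\,dx.
\]
Bound the supremum by the value at $b=0$ plus the integral of the absolute derivative in $b$. Minkowski's inequality then gives $E\omega_y^2\le Kt^2/n$.

Let $J^\circ$ be $J$ minus its conditional mean. Since $\widetilde v\eta-\Phi=O(\rho^2)$,
\begin{equation}\label{eq:exp}
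\widetilde v(y)\{\check B(y)-B(y)\}=J^\circ(y)+O(\zeta\rho+\omega_y).
\end{equation}
A subject has an event in the interval of integration with probability $O(t)$, so $J^\circ$ has conditional variance at most $Kt/n$. By \eqref{eq:rates}, $E[\{\check B(y)-B(y)\}^2I(\mathcal E)]\le K/(nt)$.

\emph{Step 5: the gaps.} If extrapolation is not used at $y$, then $d(y)\ge h/2$. If it is used, then $d(y)<2h$, and each $y-3jh$ is at distance at least $h$ from $\Z$. The extrapolation error for $B$ itself is an $m$th difference, of order $h^s=(nh)^{-1/2}$. In both cases Step 4 gives the required bound on $\mathcal E$. The same holds with the halves exchanged. Truncation cannot increase the error, and it limits the contribution of the exceptional events to $O(n^{-2})$. \qed

\subsection{Proof of Lemma \ref{l:low}}\label{a:low}

\emph{Step 1: the upper bound in (ii).} Over $\mathcal N_\delta$, the functions $E\{A^jS(y,U)\mid G=g\}$ and their derivatives differ from those of $P_0$ by $O(\delta)$. Hence so do $v$ and $v'$, and the same is true of $\sigma^2$. At $P_0$, $v'$ and $\sigma^2$ are continuous. For small $\delta$, each model therefore has exactly one singular time within $O(\delta)$ of each singular time of $P_0$, and no others. Assumption 4 holds with a common $L$.

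Let $z$ be a singular time of such a model, and let $2h\le t=|y-z|\le1/\log n$. Put $F=\int_z^y\xi\{x,B(x)\}dN(x)$. As $N$ jumps at most once, $EF^2=|\int_z^y\sigma^2|$. On $\mathcal E$, the difference between $F$ and the summand of $J(y)$ has conditional second moment $O(\zeta+\rho^2t+t^2)=o(t)$. Also $\widetilde v(y)/v(y)=1+o(1)$.

Average \eqref{eq:exp} over the two halves. On the two good events, the error before truncation is $(\mathbb P_nF-EF)/v(y)$ plus a term of mean square $o\{(nt)^{-1}\}$. Thus, uniformly,
\[
E\{\widehat B(y)-B(y)\}^2\le\frac{|\int_z^y\sigma^2|}{n\,v(y)^2}+o\Big(\frac1{nt}\Big).
\]
By Lemma~\ref{l:up}, all other values of $y$ contribute $O(\log\log n/n)$ to the integrated risk. Integrate over both sides of each $z$, using $\int_{2h}^{1/\log n}dt/t\sim\log n/(2s+1)$. Letting $\delta\downarrow0$ gives the upper bound $2V/(2s+1)$.

\emph{Step 2: enlarging the confounder.} From now on the base model is $P_0$. Fix $z\in\Z$ and put $X=A-\Delta G$. For bounded $k=k(A,G)$, define
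\[
\mathcal D_yk=\cov_y(A,k\mid G=1)-\cov_y(A,k\mid G=0)=E[R(y)\xi\{y,B(y)\}k].
\]
We claim that if $\mathcal D_zk=0$, one can append a bounded component $U'$ to $U$, preserving Assumptions 1--3 and 5 and the hazard, so that
\begin{equation}\label{eq:bridge}
E_z(U'\mid A,G)=k^\circ:=k-c_kG,\qquad c_k=E_z(k\mid G=1)-E_z(k\mid G=0).
\end{equation}

To see this, put
\[
b(U)=E\{k^\circ(1,X)^T\mid G=1,U\}-E\{k^\circ(1,X)^T\mid G=0,U\}.
\]
Under $E_z$, the means of $k^\circ$ and $X$ and their covariance are the same at both levels of $G$. Hence $E_zb(U)=0$. Since $\chi$ is nondegenerate, there is a vector $\ell(a)$ of two affine functions with $\int(1,a-\Delta)^T\ell(a)^T\chi(da)=I_2$. Let $\varrho(\cdot,u)$ be the density of $\chi$ with respect to the law of $A$ given $G=1,U=u$. It is bounded by (5c). Define the bounded variable
\[
\psi=k^\circ-G\,\varrho(A,U)\,\ell(A)^Tb(U).
\]
By the choice of $\ell$, $E\{\psi(1,X)^T\mid G,U\}$ does not depend on $G$. For every bounded $\phi$,
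\[
E_z\{\phi(A)\varrho\,\ell^Tb\mid G=1\}=\Big(\int\phi\,\ell^Td\chi\Big)E_zb(U)=0,
\]
so $E_z(\psi\mid A,G)=k^\circ$.

Take $K>2\sup|\psi|$. Given $(A,G,U)$, and independently of $(Y,C)$, let $U'=\pm K$ with probabilities $(1\pm\psi/K)/2$. Then neither $\Pr(U'=\pm K\mid G,U)$ nor $E\{XI(U'=\pm K)\mid G,U\}$ depends on $G$. This gives Assumptions 1 and 2 for $(U,U')$. Condition (5c) holds with $c/3$, and \eqref{eq:bridge} follows from $E(U'\mid A,G,U)=\psi$.

\emph{Step 3: a least favorable direction.} We have $\mathcal D_zX=v(z)=0$ and $c_X=0$. Step 2 therefore gives $U_1$ with $E_z(U_1\mid A,G)=X$. Put $k_1(y)=X-E_y(U_1\mid A,G)$, so that $k_1(z)=0$. By Assumptions 1 and 2, $\cov_y(A,U_1\mid G)$ does not depend on $G$. Hence $\mathcal D_yk_1(y)=v(y)$. Dividing by $y-z$ and letting $y\to z$ gives $\mathcal D_zk_1'(z)=v'(z)$.

The bounded function
\[
k^*=v'(z)\,\xi\{z,B(z)\}\,\lambda(z\mid A,G)/\sigma^2(z)
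\]
also has $\mathcal D_zk^*=v'(z)$. Here $\sigma^2(z)>0$ by (5a) and (5c). Apply Step 2 to $k^*-k_1'(z)$, obtaining $U_2$ and a constant $c_2$. Define
\[
W(y)=X-U_1+(y-z)(c_2G+U_2),\qquad k(y)=E_y\{W(y)\mid A,G\}.
\]
Then $k(z)=0$ and $k'(z)=k^*$. The derivative $k'=E_y(W'\mid A,G)-\cov_y(W,\beta_u\mid A,G)$ is continuous in $y$, uniformly in $(A,G)$. Moreover,
\begin{equation}\label{eq:lf}
E\{R(z)k^{*2}/\lambda(z\mid A,G)\}=v'(z)^2/\sigma^2(z).
\end{equation}
If there are several singular times, carry out this construction for each in turn.

\emph{Step 4: information.} For a smooth function $\eta$ supported near $z$, add $\{\eta(y)W(y)\}'$ to the hazard given $(A,G)$ and the enlarged confounder. The additive form is preserved, and $B$ becomes $B+\eta$. If $\|\eta\|_s$ is small enough, the hazard stays bounded away from zero and the model lies in $\mathcal N_\delta$. The observed hazard becomes
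\[
\lambda_\eta(y\mid A,G)=\lambda(y\mid A,G)+\frac d{dy}\Gamma\{y,\eta(y)\},\qquad
\Gamma(y,x)=-\log E_y\{e^{-xW(y)}\mid A,G\}.
\]
Here $\partial_x\Gamma(y,0)=k(y)$, while $\partial_x^2\Gamma$ and $\partial_y\partial_x^2\Gamma$ are bounded for $|x|\le1$.

Fix a smooth compactly supported $f$. Put $\varphi(x)=xf(x)$ and $f_t(y)=f\{(y-z)/t\}$. Suppose that $\eta=\theta f_t+\eta_1$, where $\eta_1$ does not depend on $\theta$, and that $|\eta|\le Kt^s$ and $|\eta'|\le Kt^{s-1}$ on the support of $f_t$. Then $\partial_\theta\lambda_\eta$ vanishes off that support. On it, as $t\to0$,
\[
\partial_\theta\lambda_\eta=\frac d{dy}\big[f_t\,\partial_x\Gamma\{y,\eta(y)\}\big]=(f_tk)'+O(t^{s-1})=\varphi'\Big(\frac{y-z}t\Big)k^*+o(1).
\]
By \eqref{eq:lf}, the Fisher information for $\theta$ in one observation is, uniformly,
\begin{equation}\label{eq:info}
I(\theta)=E_\eta\int_0^1R\,\frac{(\partial_\theta\lambda_\eta)^2}{\lambda_\eta}\,dy
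=t\Big\{\frac{v'(z)^2}{\sigma^2(z)}\int\varphi'^2+o(1)\Big\}.
\end{equation}

We use the van Trees inequality \citep{gl} in the following form. Under the prior density $a^{-1}\cos^2\{\pi\theta/(2a)\}$ on $[-a,a]$, every estimator of $\theta$ has Bayes mean squared error at least
\begin{equation}\label{eq:vt}
\{n\sup_\theta I(\theta)+\pi^2/a^2\}^{-1}.
\end{equation}
Its regularity conditions hold because the likelihood is positive and smooth in $\theta$, with bounded score.

\emph{Step 5: proof of (i).} Let $z$ be the singular time of $P_0$ nearest to $y$, and put $t=|y-z|\vee h$. Choose $f=1$ on $[-1,1]$, and take $\eta=\theta f_t$ with $|\theta|\le a=\kappa t^s$. Then $\|\eta\|_s\le K\kappa$. For a small fixed $\kappa$ and small $t$, these models lie in $\mathcal N_\delta$.

The function $v$ changes by $O(t^s)$. So do its zeros, which gives $|d(y)-d_0(y)|\le t/2$ for small $t$. The target $B(y)$ changes by $\theta$. Since $t\ge h$ implies $t^{-2s}\le nt$, \eqref{eq:info} and \eqref{eq:vt} give a risk of at least $c/(nt)$.

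\emph{Step 6: the lower bound in (ii).} We need one prior that serves all values of $y$. Fix $\gamma\in(0,1)$. Choose a smooth $\varphi$ with compact support in $(0,\infty)$, $\varphi(1)=1$ and $\int\varphi'^2\le1+\gamma$. Such a function is obtained by approximating the tent that rises on $[0,1]$ and falls on $[1,1+2/\gamma]$. Put $f(x)=\varphi(x)/x$, and choose $\tau>1$ such that $f\ge1-\gamma$ on $[1,\tau]$.

Let $t_j$ run through the powers of $\tau$ in $[h\log n,1/\log n]$. Near each $z\in\Z$, take
\[
\eta(y)=\sum_j\sum_\pm\theta_{zj}^\pm\,f\{\pm(y-z)/t_j\}.
\]
Give the coefficients independent priors as in \eqref{eq:vt}, with $a=\kappa t_j^s$. Each point lies in a bounded number of the supports, and overlapping bumps have comparable scales. Hence $\|\eta\|_s\le K\kappa$, with $K$ independent of $n$, and the conditions of Step 4 hold for each bump. For small $\kappa$ the prior is supported on $\mathcal N_\delta$.

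Suppose that $\pm(y-z)\in[t_j,\tau t_j]$. Condition on all coefficients except $\theta_{zj}^\pm$. Then $B(y)$ is affine in that coefficient, with slope at least $1-\gamma$. Since $t_j\ge h\log n$, we have $t_j^{-2s}=o(nt_j)$. By \eqref{eq:info} and \eqref{eq:vt}, the Bayes risk at $y$ is at least
\[
\frac{(1-\gamma)^2-o(1)}{1+\gamma}\cdot\frac{\sigma^2(z)}{v'(z)^2\,n|y-z|},
\]
uniformly in these $y$. Integrate over $y$, sum over $z$, and let $n\to\infty$ and then $\gamma\downarrow0$. This gives $\liminf_n n\mathcal R_n(\delta)/\log n\ge2V/(2s+1)$ for every $\delta>0$. \qed

\subsection{Proof of Lemma \ref{l:valid}}

When $\beta_g=0$, we have $Q_{0g}\{y,B(y)\}=\Pr(G=g)\Pr(C\ge y)E\{S(y,U)\}$. Hence $\Lambda\{y,B(y)\}=\Lambda(0,0)$ and $\partial_b\Lambda\{y,B(y)\}=v(y)$. The second derivative is a difference of variances of laws on $[0,1]$, so \eqref{eq:tay} holds. Again $E(\xi R)=0$, and differentiation gives \eqref{eq:der}. The proofs of identification and of the upper bounds use only these facts and the smooth dependence of $\Lambda$ and $\xi$ on $Q$.

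For the lower bounds, put $X=A$ and $\mathcal D_yk=E_y(k\mid G=1)-E_y(k\mid G=0)$. This again equals $E[R(y)\xi\{y,B(y)\}k]$. In Step 2 of Appendix~\ref{a:low} we now have $c_k=0$. Take $b(U)=E(k\mid G=1,U)-E(k\mid G=0,U)$ and $\ell=1$. The resulting $U'$ preserves Assumption 1, and there is no exposure model to preserve. In Step 3, $\mathcal D_yk_1(y)=v(y)$ because $U_1$ is independent of $G$ under $E_y$. The function $W(y)=A-U_1+(y-z)U_2$ has no term in $G$, so $\beta_g$ remains zero. Steps 4--6 are unchanged. \qed

\subsection{Proof of Lemma \ref{l:mult}}

The probability $\Pr(A=a,Y=1\mid G=g)$ has the form \eqref{eq:cell}, with $(B,B_g)=-(\beta_a,\beta_g)$ and $\bar S=\kappa E\nu(U)$. Also $q_1-q_0=\Delta$. The quadratic equation of Appendix~\ref{a:twin} therefore allows only the two stated values.

To realize the second, let $U^\dagger$ be binary and independent of $G$, with $\Pr(U^\dagger=1)=\pi_0/(1-\Delta)$. Let $\Pr(A=1\mid G,U^\dagger)=\Delta G+(1-\Delta)U^\dagger$. This reproduces $\pi_0$ and $\pi_1$. With $\bar\nu=E\{\nu(U)\}(1-q_0)/q_1$, put
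\[
\nu^\dagger(1)=\bar\nu\,\frac{1-q_1}{\pi_0},\qquad\nu^\dagger(0)=\bar\nu\,\frac{q_0}{1-\pi_1}.
\]
Then $E\nu^\dagger(U^\dagger)=\bar\nu$, and the weighted prevalences are $1-q_1$ and $1-q_0$. Taking the two coefficients from \eqref{eq:mirror} reproduces the observed law. All outcome probabilities are at most one when $\kappa$ is small. \qed

\end{document}
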